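\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\e{\varepsilon}
\def\err{{\mathrm{err}}}

\begin{document}

\begin{frontmatter}

\title{What does the $k$-NN classifier pay for approximate neighbours?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pestov has shown that a majority vote among $k$ approximate nearest neighbours is consistent, however they are selected, if the data have a density in $\R^d$ and $k\in\omega(\log n)$. Are the two assumptions needed? We compute the worst asymptotic excess error of this classifier exactly, for every distribution on every separable metric space. It equals a geometric invariant of the distribution, its instability, and depends neither on $k$ nor on the accuracy of the search. The lower bound is attained by the \emph{exact} $k$-NN classifier for a generic bi-Lipschitz perturbation of the metric. The assumption on $k$ thus turns out to be superfluous. The density, on the other hand, cannot be replaced by any bound on the measure of balls that allows singular measures. On the unit interval, we construct a noiseless problem for which rounding the distances to any fixed number of significant digits drives the error to one. In $\R^d$, such a failure at all large sample sizes is impossible for distributions of positive dimension.
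\end{abstract}

\end{frontmatter}

\section{Introduction}

On a large dataset, the $k$-NN classifier is usually run on top of an approximate search, which returns some $k$ datapoints lying within $1+c$ times the distance from the query to its $k$-th nearest neighbour. By Stone's theorem \cite{stone}, the exact classifier is consistent under every distribution in $\R^d$. How much of this survives the approximation?

Pestov \cite[Theorem 5.1]{pestov} proved that the approximate classifier is consistent if the data have a density and $k\in\omega(\log n)\cap o(n)$, even when the neighbours are picked by an adversary who knows the distribution. He left open whether the density and the lower bound on $k$ are essential \cite[Remarks 5.3, 5.4]{pestov}. Reeve and Brown \cite{RB} later showed that approximate neighbours achieve the minimax rates for regular measures on manifolds and H\"older regression functions. They also treated general metric spaces, under a smoothness assumption, for searches that enlarge the \emph{measure} of the $k$-NN ball by a bounded factor. All of these are sufficient conditions.

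We give an exact answer. To a probability measure $\mu$ on a separable metric space we attach a number $\iota(\mu)\in[0,1]$, its \emph{instability}. Informally, it is the largest proportion of queries which, at arbitrarily large sample sizes, have many more than $k$ approximate nearest neighbours. Our main result (Theorem \ref{t:main}) says that for every $c>0$,
\[
\max\ \limsup_{n\to\infty}\ (\text{error}-\text{Bayes error})=\iota(\mu),
\]
the maximum being taken over all regression functions and all search procedures of accuracy $c$. Measures with a density have instability zero, and for them $k\to\infty$, $k/n\to0$ is enough.

The substance of the theorem is the lower bound, and it holds in a stronger form than the formula suggests. There is no need for an adversary who inspects each sample. The maximum is attained by exact nearest neighbour search in one fixed metric, which differs from the given one by a factor of at most $1+c$. In fact, a generic metric and a generic concept will do. In particular, the consistency of the ordinary $k$-NN classifier under $\mu$ withstands small relative perturbations of the metric if and only if $\iota(\mu)=0$.

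The closest earlier results of this kind concern spaces rather than measures. Preiss \cite{preiss83} noticed that the Besicovitch covering property can be destroyed by a bi-Lipschitz change of metric, and Le Donne and Rigot \cite[Theorem 1.6]{LR} give a proof with distortion arbitrarily close to one. Pestov \cite{pestov3}, completing the work in \cite{CG,preiss83}, characterized the complete separable spaces where the $k$-NN classifier is universally consistent. He deduced that every uncountable one has a uniformly equivalent metric for which the classifier fails. In these arguments the metric comes first, and a bad measure is then built for it. In ours the measure is given and arbitrary, and the metric has to be made to fit. The main tool is a continuous analogue of the core decomposition of a graph \cite{seidman}.

Next we ask how bad things can get in low dimensions. Theorem \ref{t:float} gives a noiseless problem on $[0,1]$ for which a scan of the sorted data, with distances rounded as in floating-point arithmetic, has error tending to $1$. A single problem serves for every precision and every $k\in o(n)$. Theorem \ref{t:gauge} shows that measures of instability one come arbitrarily close to having a density, in the sense of bounds on the measure of balls. Theorem \ref{t:dim} shows that the two examples cannot be merged: a measure of positive dimension in a doubling space is learned well at almost all scales.

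We begin by fixing the model and defining instability, and then take up the results in the order above.

\section{Learning with approximate neighbours\label{s:model}}

The domain is a separable metric space $(\Omega,\rho)$, and $B_r(x)$ denotes the \emph{closed} ball. A learning problem consists of a Borel probability measure $\mu$ on $\Omega$, the law of $X$, and a Borel regression function $\eta(x)=P\{Y=1\mid X=x\}$, where $Y\in\{0,1\}$. We write $\ell^\ast$ for the Bayes error. If $\eta=\chi_A$ for a Borel set $A$ (a \emph{concept}), then $\ell^\ast=0$.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, and let $1\le k=k_n\le n$. The distance from $x$ to its $k$-th nearest datapoint is denoted $\e_k(x)$.

\begin{definition}
A \emph{$(k,c)$-oracle} is a Borel rule which, given $x,X_1,\ldots,X_n$ and possibly an independent random seed, returns a set $S$ of $k$ indices with
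\[\rho(x,X_i)\le(1+c)\e_k(x)\quad\text{for all }i\in S.\]
The associated \emph{$(k,c)$-ANN classifier} $g_n$ takes the majority vote among the $Y_i$, $i\in S$. We put $\err_n=P\{g_n(X)\ne Y\}$, and call the classifier \emph{consistent} if $\err_n\to\ell^\ast$.
\end{definition}

As in \cite{pestov}, the oracle may be tailored to $\mu$ and $\eta$, but does not read the labels. If $\rho'$ is a metric with $\rho\le\rho'\le(1+c)\rho$, then exact $k$-NN search with regard to $\rho'$ is a $(k,c)$-oracle with regard to $\rho$.

Call the sequence $k$ \emph{admissible} if it is nondecreasing, $k\to\infty$ and $k/n\to0$. Such a sequence skips no scales:
\begin{equation}\label{eq:scales}
\text{for every }a\in(0,1)\text{ there is }n\text{ with }a\le k_n/n<2a.
\end{equation}
Indeed, the last $n$ with $k_n/n\ge a$ satisfies $k_n/n\le 2k_{n+1}/(n+1)<2a$. Notice that $n>1/(2a)$.

We will repeatedly use the following consequence of Chebyshev's inequality. If $N$ is a binomial random variable, then
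\begin{equation}\label{eq:binom}
\E N\ge 2k\quad\text{implies}\quad P\{N<k\}\le 4/\E N.
\end{equation}

\section{Instability of a measure}

For $0<p<1$, put
\[r_p(x)=\min\{r\ge0\colon\mu(B_r(x))\ge p\}.\]
This function is $1$-Lipschitz in $x$ and nondecreasing in $p$. It is positive if $x$ is not an atom. As $p\to0$, it tends to zero on the support of $\mu$, hence almost everywhere. For $M,\lambda>1$ and $p<1/M$, let
\[U(p,M,\lambda)=\{x\colon\mu\{x\}=0,\ r_{Mp}(x)\le\lambda r_p(x)\}.\]
With $p=k/n$, these are roughly the queries whose $k$-NN ball, enlarged by the factor $\lambda$, holds at least $Mk$ datapoints. This is a local version of the query instability of \cite{BGRS} and \cite[Section 6]{pestov}, where the enlarged ball is required to hold half of the dataset.

\begin{definition}
The \emph{instability} of $\mu$ is
\[\iota(\mu)=\inf_{M>1}\ \limsup_{p\to0}\ \mu(U(p,M,2)).\]
\end{definition}

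\begin{lemma}\label{l:invariance}
The value $\iota(\mu)$ does not change if $2$ is replaced by any $\lambda>1$, or if $\rho$ is replaced by a bi-Lipschitz equivalent metric.
\end{lemma}

\begin{proof}
Write $\iota_\lambda$ for the value obtained with $\lambda$, and let $1<\lambda<\Lambda$. Clearly $\iota_\lambda\le\iota_\Lambda$. If $x\in U(p,M^N,\Lambda)$, then the $N$ ratios $r_{M^{i+1}p}(x)/r_{M^ip}(x)$, $0\le i<N$, are at least $1$ and have product at most $\Lambda$. So at most $C=\log\Lambda/\log\lambda$ of them exceed $\lambda$, and
\[\sum_{i=0}^{N-1}\mu(U(M^ip,M,\lambda))\ge(N-C)\,\mu(U(p,M^N,\Lambda)).\]
For $N>C$ this gives $\limsup_{p\to0}\mu(U(p,M,\lambda))\ge(1-C/N)\iota_\Lambda$. Since $N$ and $M$ are arbitrary, $\iota_\lambda\ge\iota_\Lambda$.

If two metrics agree to within a factor $L$, so do their functions $r_p$. The set $U(p,M,2)$ for either metric is then contained in $U(p,M,2L^2)$ for the other. \qed
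\end{proof}

\begin{example}\label{ex:density}
Suppose that for almost every $x$ there is $C(x)$ such that $\mu(B_{4r}(x))\le C(x)\mu(B_r(x))$ for all small $r$. If such an $x$ is not an atom and $p$ is small, taking $r=r_p(x)/2$ gives $\mu(B_{2r_p(x)}(x))<C(x)p$. Thus $x\notin U(p,M,2)$ whenever $M\ge C(x)$, and $\iota(\mu)=0$ by Fatou's lemma. By the Lebesgue differentiation theorem, this applies to every measure with a density in $\R^d$.
\end{example}

\section{The exact price of approximation}

\subsection{Statement of result}

Let $\mathscr M$ be the set of all metrics on $\Omega$ that are bi-Lipschitz equivalent to $\rho$, with the distance
\[\sup_{x\ne y}\left\vert\log\frac{\rho'(x,y)}{\rho''(x,y)}\right\vert.\]
Let $\mathscr A$ be the set of all concepts modulo $\mu$-null sets, with the distance $\mu(A\triangle A')$. Both are complete metric spaces.

\begin{theorem}\label{t:main}
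Let $\mu$ be a Borel probability measure on a separable metric space $(\Omega,\rho)$, and let $k$ be admissible.
\begin{enumerate}
\item[(a)] For every $c>0$, every $(k,c)$-oracle and every regression function,
\[\limsup_{n\to\infty}\err_n-\ell^\ast\le\iota(\mu).\]
\item[(b)] For all pairs $(\rho',A)$ in a dense $G_\delta$ subset of $\mathscr M\times\mathscr A$, the exact $k$-NN classifier with regard to $\rho'$, applied to the concept $A$, satisfies
\[\limsup_{n\to\infty}\err_n=\iota(\mu),\]
no matter how ties are broken.
\end{enumerate}
In particular, the bound in (a) is attained for every $c>0$.
\end{theorem}

For the last assertion, take a pair as in (b) with $\rho'$ within distance $\frac12\log(1+c)$ of $\rho$, and rescale $\rho'$ so that $\rho\le\rho'\le(1+c)\rho$. We also obtain the following criterion.

\begin{corollary}
For any $c>0$ and any admissible $k$, the following properties of $\mu$ are equivalent.
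\begin{enumerate}
\item[(i)] $\iota(\mu)=0$.
\item[(ii)] The $(k,c)$-ANN classifier is consistent for every oracle and every $\eta$.
\item[(iii)] The exact $k$-NN classifier is consistent for every $\rho'\in\mathscr M$ and every $\eta$.
\item[(iv)] The exact $k$-NN classifier is consistent for every concept and every metric $\rho'$ with $\rho\le\rho'\le(1+c)\rho$. \qed
\end{enumerate}
\end{corollary}

\begin{remark}
The proof of (a) does not use the monotonicity of $k$. By Example \ref{ex:density}, the assumption $k\in\omega(\log n)$ in \cite[Theorem 5.1]{pestov} can therefore be replaced by $k\to\infty$.
\end{remark}

\subsection{A substitute for Stone's lemma}

The upper bound follows Stone's scheme. Its key step is to bound the measure of the set of queries that can select a given point. In $\R^d$ this is done for exact neighbours by means of cones \cite[Lemma 11.1]{DGL}; see \cite{GPWW} for the role of such bounds in metric spaces. Here we get the bound by discarding the unstable queries.

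\begin{lemma}\label{l:upper}
Let $k\to\infty$, $k/n\to0$ and $2k/n\le p_n\le4k/n$. For every $M>1$, every $(k,c)$-oracle and every $\eta$,
\[\err_n-\ell^\ast\le\mu(U(p_n,M,2+2c))+o(1).\]
\end{lemma}

\begin{proof}
Write $r=r_{p_n}$, $U=U(p_n,M,2+2c)$ and $V_x=B_{(1+c)r(x)}(x)$. By (\ref{eq:binom}), for any query $x$ all the returned points lie in $V_x$ with probability at least $1-2/k$.

Let $G$ be the set of non-atoms outside $U$. Fix $y\in\Omega$ and put $W=\{x\in G\colon y\in V_x\}$. If $x,x'\in W$ and $r(x')\le r(x)$, then
\[\rho(x,x')\le(2+2c)r(x)<r_{Mp_n}(x).\]
So for each $x\in W$ the set $\{x'\in W\colon r(x')\le r(x)\}$ has measure less than $Mp_n$. If $W$ is nonempty, it is the union of an increasing sequence of such sets. Hence $\mu(W)\le Mp_n$. By Fubini's theorem, for every Borel $f\ge0$,
\begin{equation}\label{eq:stone}
\E\left\{\chi_G(X)\,\frac1k\sum_{i=1}^nf(X_i)\chi_{V_X}(X_i)\right\}\le\frac nkMp_n\int f\,d\mu\le4M\int f\,d\mu.
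\end{equation}

Put $b_n=\frac1k\sum_{i\in S}|\eta(X_i)-\eta(X)|$. Given $\e>0$, choose a Lipschitz function $\phi\colon\Omega\to[0,1]$ with $\int|\eta-\phi|\,d\mu\le\e$. Applying (\ref{eq:stone}) to $f=|\eta-\phi|$, we get
\[\E\{\chi_G(X)b_n\}\le\frac2k+(4M+1)\e+\int\min\{1,\mathrm{Lip}(\phi)(1+c)r\}\,d\mu.\]
The integral tends to zero, so $\E\{\chi_G(X)b_n\}\to0$. If $x$ is an atom, then $V_x=\{x\}$ for large $n$, so the contribution of the atoms to $\E b_n$ vanishes as well.

Let $\eta_n=\frac1k\sum_{i\in S}Y_i$. Conditionally on the query, the unlabelled sample and the seed, $\eta_n$ has mean $\frac1k\sum_{i\in S}\eta(X_i)$ and variance at most $1/(4k)$. It follows that $\E\{\chi_{\Omega\setminus U}(X)|\eta_n-\eta(X)|\}\to0$. Finally, $\err_n-\ell^\ast$ is the expectation of $|2\eta(X)-1|$ over the event that $g_n$ disagrees with the Bayes classifier \cite[Theorem 2.2]{DGL}. On that event, $|2\eta(X)-1|\le\min\{1,2|\eta_n-\eta(X)|\}$. \qed
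\end{proof}

Taking the upper limit in $n$ and then the infimum in $M$, we obtain Theorem \ref{t:main}(a) from Lemma \ref{l:invariance}.

\subsection{Cores}

To prove (b), we will deform the metric so that many approximate neighbours of an unstable query $x$ lie at exactly the same distance $F(x)$ from it, and then break the tie in favour of wrongly labelled points. Since a metric is symmetric, a neighbour $y$ will lay its own claim $F(y)$ to the distance between $x$ and $y$. We let the larger claim win, and so we need many neighbours of $x$ to satisfy $F(y)\le F(x)$. The radius $r_q$ need not have this property. The next lemma supplies a function that does and is, on average, not much larger. It is modelled on the cores of a graph \cite{seidman}, which are obtained by repeatedly deleting the vertices of small degree.

\begin{lemma}\label{l:core}
For every $q\in(0,1)$ there is a $1$-Lipschitz function $F\colon\Omega\to[0,\infty)$ such that
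\begin{enumerate}
\item[(i)] for every $x$, the set $R_x=\{y\colon\rho(x,y)\le F(x),\ F(y)\le F(x)\}$ has measure at least $q$;
\item[(ii)] $(\mu\otimes\mu)\{(x,y)\colon\rho(x,y)<F(x)\}\le4q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $F_0=0$ and
\[F_{m+1}(x)=\min\left\{t\ge0\colon\mu\{y\colon\rho(x,y)\le t,\ F_m(y)\le t\}\ge q\right\}.\]
If $t$ qualifies for $x$, then $t+\rho(x,x')$ qualifies for $x'$, so each $F_m$ is $1$-Lipschitz. By induction, $F_m\le F_{m+1}$. If $B_R(o)$ is a ball of measure at least $q$, another induction gives $F_m(x)\le\max\{2R,R+\rho(x,o)\}$. Thus $F=\sup_mF_m$ is finite and $1$-Lipschitz. The sets $\{y\colon\rho(x,y)\le F(x),\ F_m(y)\le F(x)\}$ have measure at least $q$ and decrease to $R_x$, which proves (i).

For (ii), observe that for $t\ge 0$,
\begin{equation}\label{eq:peel}
F_{m+1}(x)>t\quad\text{implies}\quad\mu\{y\colon\rho(x,y)\le t,\ F_m(y)\le t\}<q.
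\end{equation}
Divide the pairs with $\rho(x,y)<F(x)$ into three classes.

\emph{Pairs with $F(y)<F(x)$.} If $0\le t<F(x)$, then (\ref{eq:peel}) applies for large $m$ and gives $\mu\{y\colon\rho(x,y)\le t,\ F(y)\le t\}<q$. Let $t\uparrow F(x)$ and integrate in $x$. This class has measure at most $q$.

\emph{Pairs with $F(y)>F(x)$.} Swapping the coordinates sends these into the first class, so they have measure at most $q$.

\emph{Pairs with $F(y)=F(x)$.} Up to a null set, they lie in the squares of the countably many level sets $\Omega_a=\{F=a\}$ with $a>0$ and $\mu(\Omega_a)>0$. Fix such an $a$ and $0\le t<a$. For $x\in\Omega_a$, let $m(x)$ be the largest $m$ with $F_m(x)\le t$. By (\ref{eq:peel}) with $m=m(x)$,
\[\mu\{y\in\Omega_a\colon\rho(x,y)\le t,\ m(y)\ge m(x)\}<q.\]
By symmetry, the pairs in $\Omega_a^2$ at distance at most $t$ have measure at most $2q\mu(\Omega_a)$. Let $t\uparrow a$ and sum over $a$. This class has measure at most $2q$. \qed
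\end{proof}

\subsection{Proof of Theorem \ref{t:main}(b)}

We may assume $\iota=\iota(\mu)>0$, as otherwise (a) applies to every pair. For $(\rho',A)\in\mathscr M\times\mathscr A$, consider the smallest closed $\rho'$-ball around $X$ holding at least $k$ datapoints. Let $e_n(\rho',A)$ be the probability that this ball holds fewer than $k/2$ datapoints with $\chi_A(X_i)=\chi_A(X)$. On that event the classifier errs under any tie-breaking, so $\err_n\ge e_n(\rho',A)$.

For a fixed query and sample, the datapoints outside the ball remain outside after a small enough change of $\rho'$. By Fatou's lemma, $e_n$ is lower semicontinuous in $\rho'$. Moreover, $|e_n(\rho',A)-e_n(\rho',A')|\le(n+1)\mu(A\triangle A')$. Hence the sets
\[\mathscr O_m=\{(\rho',A)\colon e_n(\rho',A)>\iota-1/m\text{ for some }n\ge m\}\]
are open. On their intersection $\limsup\err_n\ge\iota$, and the reverse inequality follows from (a). By the Baire category theorem, it remains to show that each $\mathscr O_m$ is dense. In view of Lemma \ref{l:invariance}, any member of $\mathscr M$ can play the role of $\rho$. So it is enough to approximate a pair of the form $(\rho,A_0)$. Fix $0<\e<\iota/10$.

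\smallskip\noindent\emph{Step 1: the scale.}
Choose a Borel set $A_1$ with $\mu(A_0\triangle A_1)\le\e$ and $\mu(\partial A_1)=0$; a suitable neighbourhood of a closed subset of $A_0$ will do. Choose a finite set $H$ of atoms such that the set $T$ of the remaining atoms has measure at most $\e$. There is $\tau>0$ such that all non-atoms $x$ outside a set of measure $\e$ satisfy
\begin{equation}\label{eq:g1}
B_\tau(x)\cap H=\emptyset,\quad\text{and}\quad\chi_{A_1}\text{ is constant on }B_\tau(x).
\end{equation}

Put $K=4/\e$ and $M=20K^2$. By Lemma \ref{l:invariance}, there are arbitrarily small $p$ for which $U=U(p,M,1+\e)$ has measure at least $\iota-\e$. By (\ref{eq:scales}), there is $n$ such that $s=k_n/n$ satisfies $10p\le s<20p$. Take $p$ so small that $n\ge m$, $k=k_n\ge3/\e$, and
\begin{equation}\label{eq:g2}
2r_{Mp}(x)\le\tau
\end{equation}
outside a set of measure $\e$.

Apply Lemma \ref{l:core} with $q=Ks$. If $F(x)>r_{Mp}(x)$, then the open ball of radius $F(x)$ around $x$ has measure at least $Mp\ge K^2s$. By (ii) and Markov's inequality,
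\begin{equation}\label{eq:g3}
F(x)\le r_{Mp}(x)
\end{equation}
outside a set of measure $4q/(K^2s)=\e$.

\smallskip\noindent\emph{Step 2: the wrongly labelled points.}
Partition the set of non-atoms into finitely many Borel cells of measure at most $\gamma$. Select each cell independently with probability $\e$, and let $Z_0$ be the union of $T$ and the selected cells. For every Borel set $R$, the variable $\mu(Z_0\cap R)$ has variance at most $\gamma$. Its mean is at most $2\e$ for $R=\Omega$, and at least $\e q=4s$ for $R=R_x$ disjoint from $H$.

Take $\gamma$ sufficiently small. By Chebyshev's inequality and Fubini's theorem, there is a realization with $\mu(Z_0)\le3\e$ for which the set of $x$ satisfying $R_x\cap H=\emptyset$ and $\mu(Z_0\cap R_x)<3s$ has measure at most $\e$. Choose a closed set $Z\subseteq Z_0$ with $\mu(Z_0\setminus Z)\le s$.

Call $x\in U$ \emph{good} if it satisfies (\ref{eq:g1}), (\ref{eq:g2}), (\ref{eq:g3}), and also
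\[x\notin Z,\qquad\mu(Z\cap R_x)\ge2s.\]
Conditions (\ref{eq:g1})--(\ref{eq:g3}) imply $R_x\cap H=\emptyset$. So the good points have measure at least $\iota-8\e>0$, and in particular $Z\ne\emptyset$. Put $A=A_1\triangle Z$. Then $\mu(A\triangle A_0)\le4\e$.

\smallskip\noindent\emph{Step 3: the metric.}
Let $h(x)=\rho(x,Z)$ and $L=(1+\e)^3$. Define
\begin{align*}
D(x,y)&=\max\{F(x),F(y)\}+\e h(x)+\e h(y),\\
\rho'(x,y)&=\max\bigl\{\rho(x,y),\ \min\{L\rho(x,y),D(x,y)\}\bigr\}.
\end{align*}
The function $D$ is symmetric and nonnegative, and $D(x,z)\le D(x,y)+D(y,z)$. It is $(1+\e)$-Lipschitz in each variable, so also $D(x,z)\le L\rho(x,y)+D(y,z)$. These inequalities show that $\min\{L\rho,D\}$ is a pseudometric. Therefore $\rho'$ is a metric, and $\rho\le\rho'\le L\rho$.

\smallskip\noindent\emph{Step 4: the vote.}
Let $x$ be good, put $t=F(x)+\e h(x)$, and let $B'$ be the closed $\rho'$-ball of radius $t$ around $x$. Since $Z$ meets $R_x$, we have $h(x)\le F(x)$, whence
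\[t\le(1+\e)r_{Mp}(x)\le\min\{\tau,\ (1+\e)^2r_p(x)\}.\]

If $y\in Z\cap R_x$, then $D(x,y)=t$ and $\rho(x,y)\le t$, so $y\in B'$. Thus $\mu(B')\ge2s$.

If $y\in B'\setminus Z$, then $h(y)>0$, so $D(x,y)>t$. This forces $L\rho(x,y)\le t$, and hence $\rho(x,y)\le r_p(x)/(1+\e)$. Thus $\mu(B'\setminus Z)<p\le s/10$.

Finally, $B'\subseteq B_\tau(x)$. By (\ref{eq:g1}) and because $x\notin Z$, every point of $B'\cap Z$ has the label opposite to that of $x$.

By (\ref{eq:binom}), the ball $B'$ holds fewer than $k$ datapoints with probability at most $2/k$. The number of datapoints in $B'\setminus Z$ has mean and variance at most $k/10$, so it reaches $k/2$ with probability at most $1/k$. Consequently,
\[e_n(\rho',A)\ge(\iota-8\e)(1-3/k)\ge\iota-9\e.\]
For small $\e$ the pair $(\rho',A)$ lies in $\mathscr O_m$ and is as close to $(\rho,A_0)$ as we wish. \qed

\section{Rounded distances on the line}

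Theorem \ref{t:main} yields failure along a subsequence, for a search procedure that depends on $\mu$. In this section the procedure is fixed in advance, and it fails at all large sample sizes.

For $b\ge1$, let $\mathrm{fl}_b(t)$ be $t\ge0$ rounded to the nearest number with $b$ significant binary digits (halves are rounded up, and the exponent is unrestricted). The \emph{$b$-digit scan} ranks the datapoints in $\R$ by the value of $\mathrm{fl}_b(|x-X_i|)$, resolves ties from left to right, and returns the first $k$. This is what a stable pass through a sorted array would do. The function $\mathrm{fl}_b$ is nondecreasing and $|\mathrm{fl}_b(t)-t|\le2^{-b}t$. So the scan is a $(k,c)$-oracle with $1+c=(1+2^{-b})/(1-2^{-b})$.

\begin{theorem}\label{t:float}
There are a non-atomic probability measure $\mu$ on $[0,1]$ and a concept $A$ such that, for every $b\ge1$ and every sequence $k\in o(n)$, the classifier based on the $b$-digit scan has $\err_n\to1$.
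\end{theorem}

The idea of surrounding a typical point by light pieces of the wrong label at infinitely many scales goes back to Preiss's counterexamples to the density theorem, cf.\ \cite{preiss79,CG,pestov3}. To obtain a limit rather than an upper limit, we also spread out the masses of the pieces, so that few of them are comparable to any given value of $k/n$.

\subsection{The construction}

Put $\theta_j=4^{-j}$ and $\beta_j=64^{j+1}$. A random point will be encoded by a sequence of independent digits. The $j$-th digit equals $0$ with probability $\theta_j$. The remaining probability is cut into $2^j$ equal shares, and the $l$-th share, $1\le l\le2^j$, is divided equally among $\beta_j^l$ digits. Number these nonzero digits $1,\ldots,m_j$ in any order.

To each word $v$ of $j$ digits we assign an interval $I_v=[a_v,a_v+\ell_j]$ of \emph{generation} $j$, starting with $[0,1]$ for the empty word. For $v$ of length $j-1$, set
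\[a_{v0}=a_v,\qquad a_{vi}=a_v+\ell_{j-1}\theta_j^{\,i}\ \ (1\le i\le m_j),\qquad\ell_j=\ell_{j-1}\theta_j^{\,m_j+1}.\]
The intervals $I_{vi}$ lie in $I_v$, and $I_{v0}$ is the leftmost of them. By induction, the gaps between intervals of generation $j$ are at least $\ell_j$. Let $\mu$ be the law of the point determined by the random digits. Every digit has probability at most $1/4$, so $\mu$ is non-atomic.

Let $x\in I_{vi}$ with $i\ne0$. The number $u=\ell_{j-1}\theta_j^{\,i}$ is a power of two, and the distance from $x$ to a point $y$ of the support is
\begin{equation}\label{eq:distances}
\begin{cases}
\text{at most }\theta_ju,&\text{if }y\in I_{vi},\\
\text{in }[(1-2\theta_j)u,(1+\theta_j)u],&\text{if }y\in I_v\text{ is to the left of }I_{vi},\\
\text{at least }2u,&\text{otherwise.}
\end{cases}
\end{equation}

Almost every point has only finitely many zero digits. Let $A$ consist of those among them in which the number of runs of zeros (maximal blocks of consecutive zeros) is odd.

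\subsection{Proof of Theorem \ref{t:float}}

Put $s=k/n$. Let $P_j(x)$ be the measure of the interval of generation $j$ containing $x$, and let $J=J(x)$ be the first $j$ with $P_j(x)<s$. Each generation is finite, so $J(x)\ge j_0$ for all $x$, where $j_0\to\infty$ as $s\to0$.

Call a level $j$ \emph{exceptional} for $x$ if the $j$-th digit of $x$ is zero, or if
\[8^{-j-1}<P_j(x)/s<8^{j+1}.\]
Given the first $j-1$ digits, the values of $P_j$ for the different shares form a geometric progression with ratio $1/\beta_j$, and at most one of them satisfies these inequalities. So the level $j$ is exceptional with probability at most $\theta_j+2^{-j}$. Hence, with probability tending to one, no level $j\ge j_0-1$ is exceptional for $X$.

Fix such a point $x$, and let $I_{vi}$ be its interval of generation $J$. Then $i\ne0$, $P_J(x)\le8^{-J}s$ and $P_{J-1}(x)\ge8^Js$. In particular, $\mu(I_{v0})\ge2^Js$. Let $\Sigma$ be an initial segment of $I_{v0}$ of measure exactly $2^Js$.

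Let $Q$ consist of the points of $I_{v0}$ whose digits, from the $J$-th on, form one finite run of zeros followed by nonzero digits only. The word $v$ does not end in zero, and $x$ has no zeros after $v$. So each point of $Q$ has exactly one more run than $x$, and has the opposite label. We claim that
\begin{equation}\label{eq:segment}
\mu(\Sigma\setminus Q)\le\theta_J\mu(\Sigma).
\end{equation}
Up to a null set, $\Sigma$ is a disjoint union of whole intervals $I_{v0\ldots0i'}$ with $i'\ne0$, together with a part of at most one more such interval. In a whole interval, the proportion of points having a later zero is at most $\sum_{j>J}\theta_j=\theta_J/3$. Suppose the remaining interval has generation $j>J$. Its leftmost sibling $I_{v0\ldots00}$ lies in $\Sigma$, so its measure is at most $\mu(\Sigma)/(\beta_j\theta_j)\le\theta_J\mu(\Sigma)/4$. This proves (\ref{eq:segment}).

For large $n$ we have $2\theta_J<2^{-b-1}$, and then all the distances in the middle line of (\ref{eq:distances}) are rounded to $u$. The scan therefore lists first the datapoints in $I_{vi}$, and next those in $I_{v0}$, from left to right. If $\Sigma$ holds at least $k$ datapoints, all the returned points lie in $I_{vi}\cup\Sigma$. By (\ref{eq:binom}), this happens with probability at least $1-2^{2-J}$.

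The expected number of datapoints in $I_{vi}\cup(\Sigma\setminus Q)$ is at most $(8^{-J}+2^{-J})k$. By Markov's inequality, this number is less than $k/2$ with probability at least $1-2^{2-J}$. When both events occur, more than half of the votes come from $Q$. So $x$ is misclassified with probability at least $1-2^{3-j_0}$, which tends to one. \qed

\section{Instability and dimension}

Could the density in Pestov's theorem be replaced by a weaker requirement, such as full Hausdorff dimension? A natural scale of such requirements is given by the bounds $\mu(B_r(x))\le\psi(r)$, for all $x$ and all small $r$. If $\liminf_{r\to0}\psi(r)/r^d<\infty$, such a bound already forces $\mu$ to have a density. In every other case it gives no protection.

\begin{theorem}\label{t:gauge}
Suppose $\psi(r)/r^d\to\infty$ as $r\to0$. There is a probability measure $\mu$ on $[0,1]^d$ with $\iota(\mu)=1$ such that $\mu(B_r(x))\le\psi(r)$ for all $x$ and all sufficiently small $r>0$.
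\end{theorem}

\begin{proof}
Put $D_j=\prod_{i\le j}4^{di}$. Choose integers $1<N_1<N_2<\ldots$ so large that $\psi(r)\ge D_j(4r)^d$ whenever $0<r\le t_j=\sqrt d/N_j$.

Start with the Lebesgue measure $\mu_0$ on the unit cube. At step $j$, cut every cube of generation $j-1$ into $N_j^d$ congruent cells. In each cell $Q=a+\ell[0,1]^d$, place $j$ cubes of generation $j$,
\[Q_i=a+4^{-i}\ell\,[1,2]^d,\qquad1\le i\le j,\]
and spread the mass $\mu_{j-1}(Q)/j$ uniformly over each of them. The resulting measure $\mu_j$ has density at most $D_j$ and gives all cubes of generation $j$ the same mass. Let $\mu$ be the weak limit of the $\mu_j$. It is non-atomic.

The cells of step $j+1$ have diameter at most $t_{j+1}$, and $\mu$ gives them the same masses as $\mu_j$ does. So for $t_{j+1}\le r\le t_j$,
\[\mu(B_r(x))\le\mu_j(B_{2r}(x))\le D_j(4r)^d\le\psi(r).\]

Let $p_j$ be twice the mass of a cube of generation $j$, and let $x\in Q_i$. All other cubes of this generation are at distance at least $4^{-i}\ell/2$ from $x$, so $r_{p_j}(x)\ge4^{-i}\ell/2$. The cubes $Q_i,\ldots,Q_j$ lie within distance $2\sqrt d\,4^{-i}\ell$ of $x$. Thus $x\in U(p_j,M,4\sqrt d)$ whenever $i\le j-2M$. For fixed $M$, the measure of such points tends to one as $j\to\infty$, and Lemma \ref{l:invariance} applies. \qed
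\end{proof}

For this measure and any admissible $k$, Theorem \ref{t:main} provides a concept and an almost Euclidean metric with $\limsup\err_n=1$. In contrast with Theorem \ref{t:float}, the upper limit cannot be turned into a limit once the dimension is positive. Recall that a metric space is \emph{doubling} if every ball can be covered by a bounded number of balls of half the radius.

\begin{theorem}\label{t:dim}
Let $\Omega$ be doubling, and suppose that
\[\liminf_{r\to0}\frac{\log\mu(B_r(x))}{\log r}>0\quad\text{for $\mu$-almost every }x.\]
Fix an admissible $k$, a $(k,c)$-oracle and a regression function, and put
\[\Delta_j=\max\{\err_n-\ell^\ast\colon2^{-j-2}\le k_n/n<2^{-j-1}\}.\]
Then $\frac1J\sum_{j=1}^J\Delta_j\to0$. In particular, $\liminf\err_n=\ell^\ast$.
\end{theorem}

\begin{proof}
The maximum is over a finite set, which is nonempty by (\ref{eq:scales}). Fix $M>1$, and put $\lambda=2+2c$ and $U_j=U(2^{-j},M,\lambda)$ for $2^j>M$. By Lemma \ref{l:upper}, $\Delta_j\le\mu(U_j)+o(1)$.

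Write $m_i(x)=\mu(B_{\lambda^{-i}}(x))$. We use the covering argument familiar from kernel rules \cite[Chapter 10]{DGL}. There is $C$ such that every ball of radius $\lambda^{2-i}$ is covered by $C$ balls of diameter at most $\lambda^{-i}$. The integral of $1/m_i$ over any of the latter is at most $1$. By Fubini's theorem,
\begin{equation}\label{eq:cover}
\int\frac{m_{i-2}}{m_i}\,d\mu=\int\int_{B_{\lambda^{2-i}}(y)}\frac{d\mu(x)}{m_i(x)}\,d\mu(y)\le C.
\end{equation}

Let $x$ lie in the support of $\mu$. If $x\in U_j$ and $\lambda^{-i}<r_{2^{-j}}(x)\le\lambda^{1-i}$, then
\[m_i(x)<2^{-j}\le m_{i-2}(x)/M.\]
For given $x$ and $i$, at most $m_{i-2}(x)/(Mm_i(x))$ integers $j$ satisfy these inequalities.

For an integer $a\ge1$, let $G_a$ be the set of $x$ in the support such that $\lambda^{-aj}<r_{2^{-j}}(x)\le1$ for all $j\ge a$. The hypothesis implies that $\mu(G_a)\to1$ as $a\to\infty$. For $x\in G_a$ and $a\le j\le J$, the index $i$ above lies between $1$ and $aJ$. Summing over these $i$ and using (\ref{eq:cover}), we obtain
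\[\limsup_{J\to\infty}\frac1J\sum_{j=1}^J\Delta_j\le\mu(\Omega\setminus G_a)+\frac{aC}M.\]
Now let $M\to\infty$, and then $a\to\infty$. \qed
\end{proof}

\begin{remark}
Theorem \ref{t:dim} also applies to exact neighbours. For instance, it applies in the Heisenberg group with the Kor\'anyi metric, a doubling space where the $k$-NN classifier is not universally consistent \cite{pestov3}.
\end{remark}

\begin{example}
In infinite dimensions, instability is the rule. Suppose that for almost every $x$ and every $d$ we have $\mu(B_r(x))=O(r^d)$. This holds for any gaussian measure with infinite-dimensional support in $\ell^2$, as one sees by projecting onto $d$ principal axes. Then $\log(1/r_{M^{-N}}(x))=o(N)$, so only $o(N)$ of the ratios $r_{M^{1-i}}(x)/r_{M^{-i}}(x)$, $2\le i\le N$, exceed $2$. By bounded convergence, $\frac1N\sum_{i=2}^N\mu(U(M^{-i},M,2))\to1$ for every $M$. Hence $\iota(\mu)=1$.
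\end{example}

\begin{example}
The Borel isomorphic reduction of \cite[Theorem 7.1]{pestov} has no counterpart for arbitrary oracles. The image of an uncountable standard Borel space under a Borel injection into a complete separable metric space contains a Cantor set \cite[Theorems 13.6, 15.1]{kechris}. We claim that a Cantor set with any compatible metric carries a measure of instability one.

We build generations of balls in this set, starting with any ball. Inside a ball $B_R(a)$ of generation $j-1$, choose points $x_1,\ldots,x_j$ whose distances $u_i=\rho(a,x_i)$ are positive and satisfy $u_1\le R/4$ and $u_{i+1}\le u_i/4$. Divide the mass equally among the balls of radius $u_j/100$ around these points. By induction, the distance from each ball to the others of its generation is at least its radius. A point $x$ of the $i$-th ball is thus at distance at least $u_i/2$ from all other balls of generation $j$, while the balls numbered $i,\ldots,j$ lie in $B_{3u_i}(x)$. As in the proof of Theorem \ref{t:gauge}, the limit measure has instability one.
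\end{example}

\section{Discussion}

The two assumptions in Pestov's theorem have turned out to be of a different nature. The lower bound on $k$ can be removed. The density can be weakened to the condition $\iota(\mu)=0$ and no further. When this condition fails, a more accurate search buys nothing in the worst case, since the loss is $\iota(\mu)$ for every $c>0$.

The lower bounds rely on irregular concepts. If $\eta$ is continuous, the quantity $b_n$ in the proof of Lemma \ref{l:upper} tends to zero in mean for every $\mu$, and any oracle is consistent. They are also asymptotic, and Theorem \ref{t:float} needs an unbounded range of exponents. What they show is that the accuracy guarantee of a search procedure cannot by itself yield a distribution-free guarantee for the classifier.

A particular indexing scheme may still be universally consistent for other reasons, such as the way in which it randomizes its answers. It would be interesting to decide this for the scheme based on random binary matrices described in \cite[Section 4]{pestov}. Also, we have only dealt with the expected error, and we leave open whether $\iota(\mu)=0$ implies almost sure convergence for every oracle when $\mu$ is non-atomic.

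\end{document}
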